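# How Much Decoupling Does Privacy Force? Accuracy Phases of Graph Differential Privacy on the Two-Class Contextual Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A private graph neural network must hide each user's attributes and edges from the other users who receive its predictions. Chien et al. proposed to decouple the attributes from the graph and to tune edge protection with a parameter $k$. We ask whether any method can beat decoupling, and how much accuracy a smaller $k$ can buy. We study the two-class contextual stochastic block model with known parameters, constant signal strengths, and average degree $\log n\ll d=n^{o(1)}$. For Rényi budget $\varepsilon^2$, granularity $1\le k\le4d$, and coalitions of $t$ users who pool their predictions, we determine the exact limiting optimal accuracy over all mechanisms, except when $\varepsilon$ is of the order of an explicit threshold.

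The answer is a staircase. Below a topology threshold the graph is useless. Above it, the optimum is the accuracy of belief propagation that ignores other users' attributes within $j$ hops, where $j$ counts the $i\ge1$ with $\varepsilon^2\ll\min(1,t/d^i)$. When all users may collude, three phases remain. A graph-free classifier is optimal for $\varepsilon\ll\min(1,k/\sqrt d)$, a fully decoupled one for $k/\sqrt d\ll\varepsilon\ll1$, and ordinary message passing for $\varepsilon\gg1$. Our mechanisms are private on every input graph. Those for finite $j$ run in time $n^{1+o(1)}$ with high probability over the input. The fully decoupled one is not shown to be efficient.

## 1 Introduction

A graph convolution lets one user's attributes influence the predictions of many others. This makes it useful, and it also lets those others learn about her. Private node classifiers respond in three ways. A DP-MLP discards the graph. GAP [2] aggregates neighboring attributes and adds noise. The decoupled model DPDGC of Chien et al. [1] embeds the adjacency matrix separately and joins a node's embedding with its own attributes.

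Chien et al. also introduced Graph Differential Privacy (GDP) with $k$-neighbor adjacency, which protects the attributes of a node together with $k$ of its edges. They proved sensitivity bounds for GAP and DPDGC. On the contextual stochastic block model (cSBM), they observed that DP-MLP wins when the graph signal is weak. These results compare particular designs. They do not say whether a better design could do more.

**Our contributions.** We optimize over all mechanisms on the two-class cSBM, in the known-parameter regime of Section 3. The answer depends on a third privacy parameter, the number $t$ of users who may pool their predictions. The definition in [1] concerns one prediction, while the sensitivity theorems there cover all other users at once. We treat every $t$.

Let $\mathcal A(\gamma)$ be the accuracy obtained from a node's own attribute and an independent Gaussian observation of signal-to-noise ratio $\gamma$. We define explicit constants $\gamma_0>\gamma_1>\dots>\gamma_\infty\ge0$. Here $\gamma_0$ describes nonprivate inference, $\gamma_j$ describes inference without the attributes at distances $1,\dots,j$, and $\gamma_\infty$ describes full decoupling. Three cases of Theorem 4.2 are as follows.

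| Coalition size | Accuracy $\mathcal A(0)$ | Intermediate phase | Accuracy $\mathcal A(\gamma_0)$ |
|---|---|---|---|
| $t=1$ | $\varepsilon\ll d^{-1/2}$ | none | $\varepsilon\gg d^{-1/2}$ |
| $t\asymp d^j$, $j\ge1$ | $\varepsilon\ll\min(1,k/\sqrt d)$ | $\mathcal A(\gamma_j)$ for $k/\sqrt d\ll\varepsilon\ll1$ | $\varepsilon\gg1$ |
| $t=n$ | $\varepsilon\ll\min(1,k/\sqrt d)$ | $\mathcal A(\gamma_\infty)$ for $k/\sqrt d\ll\varepsilon\ll1$ | $\varepsilon\gg1$ |

In the last row, each of the three design principles is optimal in its own phase. Three further conclusions follow.

- For $t=n$ and $\varepsilon\to0$, no mechanism beats the decoupled accuracy, even if the graph is public.
- That accuracy exceeds the graph-free accuracy exactly when the graph is above the Kesten–Stigum threshold. Below this threshold the graph helps a nonprivate classifier, but it helps no mechanism with $t=n$ and $\varepsilon\to0$.
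- The effect of $k$ saturates at $\sqrt d$. All $k$ between $\sqrt d$ and $4d$ give the same thresholds up to constants.

Full proofs are in the Appendix.

## 2 Related works

**DP-GNNs and personalized outputs.** The closest work is [1], which builds on [2]. Joint privacy is due to Kearns et al. [4]. Kannan et al. [3, Definition 6.1] proposed coalition privacy as an interpolation between single-output and joint privacy. Definition 4.1 combines their notion with the adjacency of [1].

**Private block models.** Chen et al. [6] and Chen, Sridharan and Steurer [7] study edge-private community recovery. For a large constant signal, their sufficient budgets reach the scale $d^{-1/2}$, which is our topology threshold at $k=1$. The latter paper also obtains efficient weak recovery down to the Kesten–Stigum threshold. Node-private rates are studied in [8, 9]. These works publish one labeling of a graph without attributes. We know of no earlier result that gives exact accuracies as a function of $k$ and $t$, or that proves a decoupled design optimal in accuracy.

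**Techniques.** The cSBM is from [5]. We use the standard tree approximation and density evolution [10, 11], and results of Deshpande, Abbe and Montanari [12]. Our converses are correlation attacks in the tradition of fingerprinting [13], sparsified by Maurey's sampling argument. Lipschitz extension [14] is an established tool in graph privacy [15, 16], and the privacy of posterior sampling is known [17]. The main new ingredients are the multi-hop attack of Appendix D and the graph-dependent metric of Appendix E.

## 3 Preliminaries

**Notation.** Limits are taken as $n\to\infty$, and $a\ll b$ means $a/b\to0$. The norm $\|\cdot\|$ is the Euclidean or operator norm. The variable $Z$ is standard Gaussian, and $\tau$ ranges over $\{\pm1\}$.

**Node classification.** Fix $\lambda\ne0$, $\nu>0$ and $\pi\in[0,1)$. Assume throughout that $\log n\ll d=n^{o(1)}$, and put
$$p=d/n,\qquad\beta=d^{-1/2},\qquad\theta=\lambda\beta .$$
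The classes $\sigma_v\in\{\pm1\}$, $v\in[n]$, are independent and uniform. Given the classes, the following are independent.

- Each undirected edge $uv$ is present with probability $p(1+\theta\sigma_u\sigma_v)$.
- Node $v$ has a Gaussian feature with identity covariance. Its mean is $\sigma_v$ times a fixed vector of squared norm $\nu$.
- Node $v$ carries its label with probability $\pi$.

The *attribute* of $v$ consists of its feature and its label or lack of one. All model parameters, including the mean vector, are known.

We represent the attribute by the sufficient statistic $x_v=\mathbb E[\sigma_v\mid\text{attribute of }v]\in[-1,1]$. Nothing is lost, since each representation can be simulated from the other node by node. Given $\sigma_v$, the law of $x_v$ is $(1+\sigma_vx)Q(dx)$ for a symmetric probability measure $Q$. Put $\kappa=\int x^2dQ\in(0,1)$.

A dataset is a pair $\mathcal D=(A,x)$, where $A$ is an adjacency matrix. A mechanism outputs $\hat y\in\{\pm1\}^n$, and its accuracy is $\frac1n\sum_v\Pr(\hat y_v=\sigma_v)$.

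**Accuracy levels.** Define
$$\Phi(\gamma)=\mathbb E\tanh^2(\gamma+\sqrt\gamma Z),\qquad\Psi(\gamma)=\pi+(1-\pi)\Phi(\gamma+\nu),$$
$$\mathcal A(\gamma)=\pi+(1-\pi)\Pr\big(Z\le\sqrt{\gamma+\nu}\big).$$
The function $\Phi$ is continuous, increasing and strictly concave, with $\Phi(0)=0$ and $\Phi'(0)=1$ [12, Section 3.2]. Let $\gamma_0$ be the unique solution of $\gamma=\lambda^2\Psi(\gamma)$, and set
$$\gamma_{j+1}=\lambda^2\Phi(\gamma_j).$$
Since $\Psi>\Phi$, this sequence decreases strictly to the largest fixed point $\gamma_\infty$ of $\lambda^2\Phi$. We have $\gamma_\infty>0$ if and only if $\lambda^2>1$, which is the Kesten–Stigum condition.

### 3.1 Differential Privacy (DP)

Write $D_\alpha$ for the Rényi divergence of order $\alpha$. We use the following facts from [18]. Gaussian noise of standard deviation $\Delta/\varepsilon$, added to a query of $\ell_2$ sensitivity $\Delta$, gives $D_\alpha\le\alpha\varepsilon^2/2$. Pure $\varepsilon$-DP gives the same bound. Such bounds add under adaptive composition.

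## 4 Graph Differential Privacy against coalitions

Write $\mathcal D\sim_r\mathcal D'$ if the attributes differ at most at $r$ and the graphs differ in at most $k$ edges, all incident to $r$. We assume $1\le k\le4d$. The largest value allows any neighborhood of size at most $2d$ to be replaced by any other, so it includes node-level adjacency on graphs of maximum degree $2d$.

**Definition 4.1.** A mechanism is *$(\varepsilon,k,t)$-GDP* if, for all $\mathcal D\sim_r\mathcal D'$ and all $S\subseteq[n]\setminus\{r\}$ with $|S|\le t$,
$$D_2\big(\hat y_S(\mathcal D)\,\|\,\hat y_S(\mathcal D')\big)\le\varepsilon^2 .$$

Our mechanisms satisfy $D_\alpha\le\alpha\varepsilon^2/2$ for every $\alpha>1$. Hence the results are the same for any fixed order $\alpha\ge2$.

Let $\mathrm{Acc}^*$ be the supremum of the accuracy over $(\varepsilon,k,t)$-GDP mechanisms. Set $\varepsilon_0=\infty$ and
$$\varepsilon_j=\sqrt{\min(1,t/d^j)}\quad(j\ge1),\qquad
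\varepsilon_\star=\sqrt{\frac{\min(k,t)}d}+\min\Big(1,\frac k{\sqrt d}\Big)\varepsilon_1 .$$

**Theorem 4.2 (Accuracy phases).** In the model of Section 3, let $\varepsilon>0$, $1\le k\le4d$ and $1\le t\le n$ depend arbitrarily on $n$.

1. If $\varepsilon\ll\varepsilon_\star$, then $\mathrm{Acc}^*\to\mathcal A(0)$.
2. If $\varepsilon\gg\varepsilon_\star$ and $\varepsilon_{j+1}\ll\varepsilon\ll\varepsilon_j$ for a fixed $j\ge0$, then $\mathrm{Acc}^*\to\mathcal A(\gamma_j)$.
3. If $\varepsilon\gg\varepsilon_\star$ and $\varepsilon\ll\varepsilon_j$ for every fixed $j$, then $\mathrm{Acc}^*\to\mathcal A(\gamma_\infty)$.

After passing to a subsequence, either one of these cases holds or $\varepsilon$ is of the order of one of the thresholds.

## 5 Graph learning methods with optimal GDP accuracy

### 5.1 Limits that apply to every mechanism

**Theorem 5.1 (Topology threshold).** There is a constant $C=C(\lambda,\nu,\pi)$ such that
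$$\mathrm{Acc}^*\le\mathcal A(0)+C\varepsilon/\varepsilon_\star+o(1).$$

*Sketch of the proof.* Any gain over the graph-free classifier is a sum of interactions between an edge $vr$ and the class $\sigma_r$. We bound these in two ways. One deletes a block of edges at $r$. The other flips $\sigma_r$, which requires changing only about $\sqrt d$ edges.

**Theorem 5.2 (Attribute thresholds).** For each fixed $j\ge0$ there is a constant $C=C(\lambda,\nu,\pi,j)$ such that
$$\mathrm{Acc}^*\le\mathcal A(\gamma_j)+C\varepsilon/\varepsilon_j+o(1).$$
This holds even for $k=0$, that is, for a public graph.

*Sketch of the proof.* We write the contribution of nearby attributes to the posterior mean of $\sigma_v$ as $\sum_rK(v,r)$, where the $r$th term is centered in $x_r$. Column $r$ of $K$ is then an attack on user $r$. After a negligible part is removed, $K$ has bounded operator norm and columns of $\ell_1$ norm $O(d^{j/2})$. A coalition of size $t$ can therefore run the attack with second moment $O(1+d^j/t)$ on average.

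### 5.2 Mechanisms that attain the limits

**Masked belief propagation.** Fix a depth $L>j$. For each directed edge $u\to v$, set $m^L_{u\to v}=x_u$. For $1\le i<L$, let $m^i_{u\to v}$ be the mean of $\tau$ under the weights
$$\big(1+\tau x_u\mathbf 1[i>j]\big)\prod_{w\sim u,\ w\ne v}\big(1+\theta\tau m^{i+1}_{w\to u}\big).\tag{1}$$
Let $f_v$ be the mean of $\tau$ under the weights $\prod_{u\sim v}(1+\theta\tau m^1_{u\to v})$. We call this *$j$-masked BP*. Its *oracle* version, used only in proofs, starts from $m^L_{u\to v}=\sigma_u$.

Let $\mathcal G$ be the class of graphs of maximum degree at most $2d$ in which every ball of radius $L$ spans at most one cycle.

**Theorem 5.3 (Private masked BP).** Fix $L>j\ge0$. There are a constant $C$ and functions $\tilde f_v$ on all datasets, equal to $f_v$ whenever $A\in\mathcal G$, such that
$$\hat y_v=\operatorname{sign}\Big(x_v+\tilde f_v(\mathcal D)+C\,\frac{\varepsilon_\star+\varepsilon_{j+1}}{\varepsilon}\,Z_v\Big)$$
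is $(\varepsilon,k,t)$-GDP, where the $Z_v$ are independent standard Gaussians. If $\varepsilon\gg\varepsilon_\star+\varepsilon_{j+1}$, the accuracy tends to $\mathcal A(\gamma_j)$ as $n\to\infty$ and then $L\to\infty$.

*Sketch of the proof.* For each $v$ we price a change of the data according to its distance from $v$ along low-degree paths. On every graph, these prices have small $\ell_2$ norm over any coalition. We show that $f_v$ is Lipschitz on $\mathcal G$ for the resulting path metric, even though paths may leave $\mathcal G$, and then extend it.

The cSBM graph lies in $\mathcal G$ with high probability. On that event the mechanism is an $L$-layer message passing network with output noise, and it runs in time $n^{1+o(1)}$.

**A fully decoupled classifier.** Suppose $\lambda^2>1$, and put $q=\gamma_\infty/\lambda^2$. Draw independent samples $\sigma^1,\dots,\sigma^T$ from the posterior of $\sigma$ given $A$ alone. They form a $T$-dimensional embedding of the topology. Fit a noisy linear head and predict by
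$$w_i=\frac{\langle\sigma^i,x\rangle}n+\frac{Z_i}{\sqrt n},\qquad
\hat f_v=\frac1{T\kappa q}\sum_{i=1}^Tw_i\sigma^i_v,\qquad
\hat y_v=\operatorname{sign}(x_v+\hat f_v).$$
Other users' attributes enter only through the $T$ weights.

**Theorem 5.4 (Full decoupling).** Let $\lambda^2>1$ and $\varepsilon\gg k/\sqrt d$. For fixed $T$ and large $n$, this mechanism is $(\varepsilon,k,n)$-GDP. Its accuracy tends to $\mathcal A(\gamma_\infty)$ as $n\to\infty$ and then $T\to\infty$.

**Proof of Theorem 4.2.** The rule $\hat y_v=\operatorname{sign}(x_v)$ is perfectly private and has accuracy $\mathcal A(0)$. Together with Theorem 5.1, this gives case 1. Case 2 follows from Theorems 5.2 and 5.3.

In case 3, Theorem 5.2 for every $j$ gives $\limsup\mathrm{Acc}^*\le\mathcal A(\gamma_\infty)$. If $\lambda^2\le1$, the graph-free rule attains this. Otherwise, note that $d^{-1/2}\le\varepsilon_\star\ll\varepsilon\ll\varepsilon_2$ forces $t\gg d$ and $\varepsilon\ll1$. Hence $\varepsilon_1=1$ and $\varepsilon\gg k/\sqrt d$, so Theorem 5.4 applies. ∎

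## 6 Conclusions

In the regime studied here, the privacy parameters play separate roles. The granularity $k$ affects only the budget at which the graph becomes usable. Above that budget, $\varepsilon$ and the coalition size $t$ determine a radius within which other users' attributes cannot improve a prediction. Standard convolution is the case of radius zero, and the decoupling principle of [1] is the case of infinite radius.

## A Limitations

The results are asymptotic and concern two balanced classes. We do not determine the accuracy when $\varepsilon$ is of the order of a threshold, which for $t\ge d$ includes constant $\varepsilon$. We do not account for the cost of learning the model parameters, which can matter when the feature dimension is proportional to $n$. We give no efficient way to evaluate $\tilde f_v$ outside $\mathcal G$ or to draw the samples in Theorem 5.4. The optimality statements concern the mechanisms of Section 5.2, not the trained GAP and DPDGC networks.

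## B Auxiliary results

Constants $C$ may depend on $\lambda,\nu,\pi$ and $j$. They depend on $L$ only in Appendix E. Exponents in $d^{O(1)}$ may depend on $L$ everywhere.

By Chernoff's bound, the maximum degree is at most $2d$ with probability $1-n^{-\omega(1)}$. We also use two published results.

**(F1)** [19, Theorem 5.2] Let a graph have independent edges with probabilities $O(d/n)$, where $d\ge\log n$. Then $\|A-\mathbb EA\|\le C\sqrt d$ with probability at least $1-n^{-10}$.

**(F2)** [12, Theorem 1.4] For $u\ne v$, the quantity $\Gamma_{uv}=\mathbb E[\sigma_u\sigma_v\mid A]$ satisfies $\mathbb E\Gamma_{uv}^2\to(\gamma_\infty/\lambda^2)^2$.

For an $(\varepsilon,k,t)$-GDP mechanism, put
$$F(\mathcal D)=\mathbb E[\hat y\mid\mathcal D],\qquad V_{\mathcal D}(a)=\mathbb E[\langle a,\hat y\rangle^2\mid\mathcal D]+\|a\|_1^2/t .$$

**Lemma B.1 (Coalition tests).** Let $a\in\mathbb R^n$ satisfy $a_r=0$.

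(i) If $\mathcal D\sim_r\mathcal D'$ and $\varepsilon\le1$, then $|\langle a,F(\mathcal D)-F(\mathcal D')\rangle|\le2\varepsilon V_{\mathcal D}(a)^{1/2}$.

(ii) If $\mathcal D$ and $\mathcal D'$ are joined by $N$ adjacencies at $r$, the same difference is at most $2N\varepsilon\,(V_{\mathcal D}(a)+V_{\mathcal D'}(a))^{1/2}$.

*Proof.* Assume $a\neq0$. Sample $v_1,\dots,v_t$ independently with probabilities $|a_v|/\|a\|_1$, and let
$$Y=\frac{\|a\|_1}t\sum_i\operatorname{sign}(a_{v_i})\,\hat y_{v_i}.$$
Under $\mathcal D$ we have $\mathbb EY=\langle a,F(\mathcal D)\rangle$ and $\mathbb EY^2\le V_{\mathcal D}(a)$, and likewise under $\mathcal D'$. Let $P$ and $P'$ be the two joint laws of the sample and its predictions.

For (i), $\chi^2(P'\|P)\le e^{\varepsilon^2}-1\le2\varepsilon^2$, and Cauchy–Schwarz gives the claim.

For (ii), the Hellinger distance $\|\sqrt P-\sqrt{P'}\|_2$ is a metric whose square is at most $D_2$. It is therefore at most $N\varepsilon$ here. Apply Cauchy–Schwarz to $\sum Y(\sqrt P-\sqrt{P'})(\sqrt P+\sqrt{P'})$. ∎

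**Lemma B.2 (Tree law).** Fix $L$ and one or two roots. Let $I$ be the set of nodes at distance less than $L$ from a root. Condition on $A$ and on the classes and attributes outside $I$. Except with probability $O(n^{-1/3})$, the balls of radius $L$ are disjoint trees, and the law of $(\sigma_I,x_I)$ is within total variation $n^{-1/3}$ of the law proportional to
$$\prod_{\text{edges }uw\text{ meeting }I}(1+\theta\sigma_u\sigma_w)\ \prod_{u\in I}(1+\sigma_ux_u)\,Q(dx_u).$$

*Proof.* A short cycle near a root, or a short path between the roots, has probability $d^{O(1)}/n$. We may also assume that all degrees are at most $2d$ and that $|\sum_{w\notin I}\sigma_w|\le n^{0.6}$.

The true conditional law has an extra factor $1-p\theta\sigma_u\sigma_w/(1-p)$ for each non-edge meeting $I$. The logarithm of the product of these factors is
$$O\big(p|I|(n^{0.6}+d+|I|)+np^2|I|\big),$$
which is at most $n^{-0.4+o(1)}$ uniformly in $\sigma_I$. ∎

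**Lemma B.3 (Density evolution).** Consider $j$-masked BP of depth $L$, with or without the oracle. Given $\sigma_v$, the variable $\operatorname{artanh}f_v$ converges in law to $N(\sigma_v\gamma_{j,L},\gamma_{j,L})$, independently of $x_v$. The triples $(\sigma_v,x_v,f_v)$ at two fixed nodes are asymptotically independent. In either version, $\gamma_{j,L}\to\gamma_j$ as $L\to\infty$. In the oracle version, $\gamma_{L-1,L}\to\gamma_\infty$.

*Proof.* This is the standard argument of [11]. Since $d=n^{o(1)}$, the balls couple with high probability to independent two-type Poisson trees. On such a tree, each message is a conditional expectation of the sender's class.

Let $\varrho$ be the law of a message at a given level, which is symmetric. Given that the receiver has class $\tau$, its incoming messages form a Poisson process of intensity $d(1+\theta\tau m)\varrho(dm)$. Put $\gamma=\lambda^2\int m^2d\varrho$. The sum $\sum\operatorname{artanh}(\theta m)$ has mean $\tau\gamma+o(1)$, variance $\gamma+o(1)$ and jumps of size $O(\beta)$, so it is asymptotically Gaussian.

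Thus an unmasked level maps $\gamma$ to $\lambda^2\Psi(\gamma)$, and a masked level maps it to $\lambda^2\Phi(\gamma)$. The first map is increasing, concave, bounded and positive at zero, so its iterates converge to $\gamma_0$ from any start. The $j$ masked levels then give $\gamma_j$. With the oracle and all levels masked, the iterates start at $\lambda^2$ and decrease to $\gamma_\infty$. ∎

In this Gaussian limit, the posterior mean of $\sigma_v$ is $(x_v+f_v)/(1+x_vf_v)$. Its sign is that of $x_v+f_v$, and it has accuracy $\mathcal A(\gamma_{j,L})$.

## C Proof of Theorem 5.1

The accuracy equals $\frac12+\frac1{2n}\sum_v\mathbb E\sigma_vF_v$, and $\mathbb Ex_vF_v\le\mathbb E|x_v|=2\mathcal A(0)-1$. It remains to bound the average of $\mathbb E(\sigma_v-x_v)F_v$.

**Step 1: interpolation.** Fix $v$. For $s\in[-1,1]$, let $P_s$ be the model in which $x_v\sim Q$ and each edge $vr$ has probability $p(1+\theta s\sigma_r)$. Let $\partial_{vr}F_v$ be the value of $F_v$ with the edge $vr$ present minus its value with that edge absent. Since $(\tau-x)(1+\tau x)=\tau(1-x^2)$,
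$$\mathbb E(\sigma_v-x_v)F_v=\frac12\sum_\tau\tau\,\mathbb E_\tau(1-x_v^2)F_v
=\frac{p\theta}2\int_{-1}^1\sum_{r\ne v}\mathbb E_s\big[(1-x_v^2)\sigma_r\partial_{vr}F_v\big]ds .$$

Fix $s$. The last integrand does not depend on $A_{vr}$, so a change of measure turns its expectation into $\mathbb E[\ell_{vr}\sigma_r\partial_{vr}F_v]$, where
$$\ell_{vr}=\frac{2(1-x_v^2)\Lambda(s)}{\sum_\tau(1+\tau x_v)\Lambda(\tau)},\qquad
\Lambda(s)=\prod_{u\ne v,r}\Big(1+s\theta\sigma_u\frac{A_{uv}-p}{1-p}\Big).$$
If $\deg v\le2d$, then $\log\Lambda$ is within $O(1)$ of a linear function on $[-1,1]$. Hence $\Lambda(s)\le C\max_\tau\Lambda(\tau)$, and $\ell_{vr}\le C_0$ for a constant $C_0$. Replace $\ell_{vr}$ by $\min(\ell_{vr},C_0)$. The total error is $O(\sqrt d)\,P_s(\deg v>2d)=o(1)$.

The weight $\ell_{vr}$ does not depend on $\sigma_r$, on $x_r$, or on any edge at $r$. Define $\ell_v$ in the same way, with the product over all $u\ne v$. Then $|\ell_{vr}-\ell_v|\le C\beta(A_{vr}+p)$.

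**Step 2: test vectors.** Generate the graph as $A_{uv}=\mathbf 1[\omega_{uv}\le p(1+\theta\sigma_u\sigma_v)]$, with independent uniform variables $\omega_{uv}=\omega_{vu}$. Put $p_\pm=p(1\pm|\theta|)$ and $A^\pm_{uv}=\mathbf 1[\omega_{uv}\le p_\pm]$. Define $a_r(r)=0$ and
$$a_r(v)=\ell_{vr}\Big(A^-_{vr}-\frac{p_-}{1-p_+}(1-A^+_{vr})\Big).$$
Averaging $a_r(v)F_v$ over $\omega_{vr}$ gives $p_-\ell_{vr}\partial_{vr}F_v$. It therefore suffices to prove, uniformly in $s$, that
$$\Theta:=\frac\beta n\Big|\sum_r\mathbb E\,\sigma_r\langle a_r,F(\mathcal D)\rangle\Big|\le C\varepsilon/\varepsilon_\star .$$

Let $\mathbf a$ be the matrix with columns $a_r$. It differs from $\operatorname{diag}(\ell_v)(A^--\mathbb EA^-)$ by at most $C\beta(A^+_{vr}+p)$ in entry $(v,r)$. Applying (F1) to the main term and a row-sum bound to the difference gives $\mathbb E\|\mathbf a\|^2\le Cd$. Also $\mathbb E\|a_r\|_1^2\le Cd^2$. Since $\|\hat y\|^2=n$,
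$$\sum_r\mathbb EV_{\mathcal D}(a_r)\le Cn(d+d^2/t).\tag{2}$$

**Step 3: flipping a class.** Negate $(\sigma_r,x_r)$, keep $\omega$ fixed, and call the resulting dataset $\mathcal D^r$. This map preserves the joint law and fixes $a_r$. Hence
$$\mathbb E\sigma_r\langle a_r,F(\mathcal D)\rangle=\tfrac12\mathbb E\sigma_r\langle a_r,F(\mathcal D)-F(\mathcal D^r)\rangle,\qquad\mathbb EV_{\mathcal D^r}(a_r)=\mathbb EV_{\mathcal D}(a_r).$$
The number $N_r$ of changed edges is binomial with mean $O(\sqrt d)$, and at most $1+N_r/k$ adjacencies at $r$ join the two datasets. Lemma B.1(ii), Cauchy–Schwarz and (2) give
$$\Theta\le C\varepsilon\Big(1+\frac{\sqrt d}k\Big)\sqrt{1+\frac dt}\le\frac{C\varepsilon}{\min(1,k/\sqrt d)\,\varepsilon_1}.\tag{3}$$

**Step 4: deleting edges.** Let $h=\min(k,t)$. Partition $[n]$ into $J=\lceil d/h\rceil\le5d/h$ blocks of size at most $2nh/d$. For a block $B$, let $a_{r,B}$ be the restriction of $a_r$ to $B$. Let $\mathcal D^{r,B}$ be $\mathcal D$ with the edges between $r$ and $B$ deleted.

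Both the number of deleted edges and $\|a_{r,B}\|_1$ have second moment $O(h^2)$. In particular, the number of adjacencies needed has second moment $O(1)$.

Condition on everything except $(\omega_{vr})_{v\in B}$. This determines $\mathcal D^{r,B}$, while the entries of $a_{r,B}$ remain independent and centered, with variance $O(p)$. Therefore
$$\mathbb E\sigma_r\langle a_{r,B},F(\mathcal D^{r,B})\rangle=0,\qquad\mathbb EV_{\mathcal D^{r,B}}(a_{r,B})\le Ch .$$
On the original dataset,
$$\sum_{r,B}\mathbb EV_{\mathcal D}(a_{r,B})\le\mathbb E\|\mathbf a\|^2\sum_B|B|+CnJh^2/t\le Cnd .$$
Lemma B.1(ii) and Cauchy–Schwarz over the pairs $(r,B)$ give
$$\Theta\le\frac{C\beta\varepsilon}n\sqrt{nJ}\sqrt{nd}\le C\varepsilon\sqrt{d/h}.\tag{4}$$
The smaller of the bounds (3) and (4) is at most $C\varepsilon/\varepsilon_\star$. ∎

## D Proof of Theorem 5.2

Fix $L>j$. Let $m$ and $\bar m$ be the messages of $0$-masked and $j$-masked oracle BP. Let $M_v$ and $\bar M_v$ be the corresponding values of $(x_v+f_v)/(1+x_vf_v)$.

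Under the tree law, $M_v$ is the conditional mean of $\sigma_v$ given all attributes. Lemmas B.2 and B.3 therefore give
$$\mathbb E\sigma_vF_v=\mathbb EM_vF_v+o(1),\qquad\mathbb E\bar M_vF_v\le\mathbb E|\bar M_v|=2\mathcal A(\gamma_{j,L})-1+o(1).$$
Letting $L\to\infty$ settles $j=0$. For $j\ge1$ we may assume $\varepsilon\le1$, and it suffices to prove
$$\frac1n\sum_v\mathbb E(M_v-\bar M_v)F_v\le C\varepsilon/\varepsilon_j+o(1)\tag{5}$$
with $C$ independent of $L$.

Let $\mathcal E$ be the event that all degrees are at most $2d$ and $\|A-p\mathbf 1\mathbf 1^\top\|\le C\sqrt d$. It depends only on $A$. It has probability $1-o(1)$ by (F1), applied given $\sigma$. All expectations below are restricted to $\mathcal E$.

**Step 1: an exact expansion.** Let $R(x)=(1-x^2)/(1-\kappa)$, so that $\int R\,dQ=1$. Consider an edge $e=(u\to u')$ at a level in $\{1,\dots,j\}$. Write $m_w,\bar m_w$ for the incoming messages in (1), and define
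$$G_e(s)=\prod_w\frac{1+\theta sm_w}{1+\theta s\bar m_w},\qquad z_e=\frac12\sum_\tau(1+\tau\bar m_e)(1+\tau x_u)G_e(\tau).$$
By (1),
$$m_e-\bar m_e=\frac{1-\bar m_e^2}{2z_e}\sum_\tau\tau(1+\tau x_u)G_e(\tau).$$
Split $1+\tau x_u$ into $1+\tau x_u-R(x_u)$ and $R(x_u)$, and write $G_e(1)-G_e(-1)=\int_{-1}^1G_e'$. This gives
$$m_e-\bar m_e=b_e+\int_{-1}^1g_e(s)\sum_w\frac{\theta(m_w-\bar m_w)}{(1+\theta sm_w)(1+\theta s\bar m_w)}\,ds,\tag{6}$$
where
$$b_e=\frac{1-\bar m_e^2}{2z_e}\sum_\tau\tau\big(1+\tau x_u-R(x_u)\big)G_e(\tau),\qquad g_e(s)=\frac{1-\bar m_e^2}{2z_e}R(x_u)G_e(s).$$
At the root, $M_v-\bar M_v$ satisfies (6) with $b_v=0$ and
$$z_v=\frac12\sum_\tau(1+\tau\bar M_v)G_v(\tau),\qquad g_v(s)=\frac{1-\bar M_v^2}{2z_v}G_v(s).$$

The two families of messages agree at level $j+1$. Iterating (6) thus yields
$$M_v-\bar M_v=\sum_{i=1}^j\int_{[-1,1]^i}\sum_rK^{i,s}(v,r)\,ds,\qquad
K^{i,s}(v,r)=g_v(s_0)\sum\prod_{l=1}^iW_l(u_{l-1},u_l).$$
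The unlabeled sum is over non-backtracking walks $v=u_0,\dots,u_i=r$. For $e=(u\to u')$ at level $l$,
$$W_l(u',u)=\frac{\theta\,\psi_e}{(1+\theta s_{l-1}m_e)(1+\theta s_{l-1}\bar m_e)},\qquad
\psi_e=\begin{cases}g_e(s_l),&l<i,\\ b_e,&l=i.\end{cases}$$
Set $W_l=0$ off the edges. Fix $i$ and $s$, and write $K=K^{i,s}$. All bounds below are uniform in these choices.

**Step 2: the weights.** On $\mathcal E$, the function $\log G_e$ is within $O(1)$ of a linear function, so $G_e(s)\le C\max_\tau G_e(\tau)$. For either $\tau$,
$$(1-\bar m_e^2)(1+\tau x_u)G_e(\tau)\le4z_e,\qquad R(x_u)\le C(1+\tau x_u).$$
Hence $g_e$ and both summands of $b_e$ are bounded by $C$. The same reasoning bounds $g_v$. In particular, $\sum_r|K(v,r)|\le Cd^{j/2}$.

Now include $u'$ among the senders to $u$. This multiplies each of $G_e(s)$, $1\pm\bar m_e$ and $z_e$ by $1+O(\beta)$, and it removes the dependence on $u'$. Consequently, on edges,
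$$W_l(u',u)=\beta c_l(u)+O(\beta^2),\qquad|c_l(u)|\le C.\tag{7}$$

**Step 3: centering.** Let $\mathcal D^r$ be $\mathcal D$ with $x_r$ replaced by an independent draw from $R\,dQ$. We claim that $\mathbb E K(v,r)F_v(\mathcal D^r)=0$ under the tree law at $v$.

Sum out the classes in $I$, from the leaves upward. The density of $x_I$ with respect to $Q^{\otimes I}$ is proportional to the product of the normalizing constants of the unmasked updates. Each $z_e$, and also $z_v$, is the ratio of such a constant to its masked counterpart. The masked constants do not involve the attributes at levels $1,\dots,j$. So these attributes have conditional density proportional to $z_v\prod_ez_e$.

Multiply $K(v,r)$ by this density. The factors $z$ on the path from $v$ to $r$ cancel. Each factor $1+\theta sm_e$ on the path cancels against the same factor in the preceding $G$. What remains depends on $x_r$ only through the terms $1+\tau x_r-R(x_r)$, which have $Q$-integral zero. Since $F_v(\mathcal D^r)$ does not depend on $x_r$, the claim follows.

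When the ball at $v$ is a tree, $K(v,v)=0$. Lemma B.2 and $d^{j/2}n^{-1/3}\to0$ now give
$$\sum_{v,r}\mathbb EK(v,r)F_v(\mathcal D)=\sum_{v\ne r}\mathbb EK(v,r)\big(F_v(\mathcal D)-F_v(\mathcal D^r)\big)+o(n).\tag{8}$$

**Step 4: decomposing $K$.** Expand the non-backtracking constraint $\prod_l(1-\mathbf 1[u_{l-1}=u_{l+1}])$. In each of the $2^{i-1}$ terms, the walk splits into runs that go back and forth along one edge, with no constraint between runs. Each term is therefore $\pm\operatorname{diag}(g_v)$ times a product of matrices, one for each run.

A run of length at least two gives a matrix that is diagonal or supported on edges. Its absolute row and column sums are $O(d\beta^2)=O(1)$. A run of length one gives some $W_l$. By (7) and the definition of $\mathcal E$, the matrix
$$W_l^\circ=W_l-\beta p\,\mathbf 1c_l^\top$$
has operator norm $O(1)$ and absolute column sums $O(\sqrt d)$.

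Let $K_0$ result from replacing $W_l$ by $W_l^\circ$ in all runs of length one, and put $K_1=K-K_0$. Then
$$\|K_0\|\le C,\qquad\max_r\|K_0(\cdot,r)\|_1\le Cd^{j/2}.$$
These bounds persist when the diagonal is set to zero. Apply Lemma B.1(i) to each column of the resulting matrix, for each realization of the classes and datasets. By Cauchy–Schwarz, the contribution of $K_0$ to the right side of (8) is at most
$$2\varepsilon\sqrt n\,\big(Cn+Cnd^j/t\big)^{1/2}\le Cn\varepsilon/\varepsilon_j.\tag{9}$$

**Step 5: $K_1$ is negligible.** Condition on $(A,\sigma)$, which makes the attributes independent. Call a family $(\xi_u)$ *local* if each $\xi_u$ is bounded by $d^{O(1)}$ and depends only on attributes within distance $O(L)$ of $u$.

Expanding the matrices $W_l^\circ$ shows that $K_1(v,r)$ is a sum of $O(1)$ terms $\chi\,\xi_v\eta_r/n$. Here $\xi$ and $\eta$ are local, and $\chi$ is a product of $O(1)$ averages over $[n]$ of local families.

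Fix $v$ and put $H_r=K_1(v,r)$. Then $|H_r|\le d^{O(1)}/n$. Let $\delta_{rr'}$ be the largest change in $H_r$ caused by changing $x_{r'}$. It is at most $d^{O(1)}/n^2$ unless $r'$ is within distance $O(L)$ of $v$ or $r$. Hence $\sum_{r,r'}\delta_{rr'}^2\le d^{O(1)}/n$.

Let $\mathbb E_r$ average over $x_r$. The density of $R\,dQ$ with respect to the law of $x_r$ is the bounded function $\rho_r=(1-\sigma_rx_r)/(1-\kappa)$. With $\tilde H_r=H_r-\rho_r\mathbb E_rH_r$, we have
$$\mathbb EH_r\big(F_v(\mathcal D)-F_v(\mathcal D^r)\big)=\mathbb E\tilde H_rF_v(\mathcal D),\qquad\mathbb E_r\tilde H_r=0 .$$
For $r\ne r'$, the second identity implies
$$\mathbb E\tilde H_r\tilde H_{r'}=\mathbb E(\tilde H_r-\mathbb E_{r'}\tilde H_r)(\tilde H_{r'}-\mathbb E_r\tilde H_{r'})\le C\delta_{rr'}\delta_{r'r}.$$
Thus $\mathbb E(\sum_{r\ne v}\tilde H_r)^2\le d^{O(1)}/n=o(1)$. Since $|F_v|\le1$, the matrix $K_1$ contributes $o(n)$ to (8).

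Combining this with (9), summing over $i$ and integrating over $s$ proves (5). The only adjacencies used changed a single attribute, so the proof covers $k=0$. ∎

## E Proof of Theorem 5.3

A *step* is an adjacency $\mathcal D\sim_r\mathcal D'$ together with its center $r$. Let $U$ be the set of other endpoints of the edges it toggles. Take the graph of edges common to both datasets, and let $H$ be its subgraph induced by the nodes of degree at most $3d$.

Put $\phi_v(u)=\beta^{\operatorname{dist}_H(v,u)}$ if $u$ and $v$ lie in $H$ at distance at most $L$, and $\phi_v(u)=0$ otherwise. The *cost* of the step for $v$ is
$$c_v=\min(1,\beta|U|)\,\phi_v(r)+\beta\Big(\sum_{u\in U}\phi_v(u)^2\Big)^{1/2}+\mathbf 1[x_r\ne x_r']\min\big(\phi_v(r),\beta^{j+1}\big).\tag{10}$$
It is symmetric in the two datasets.

**Lemma E.1.** For every step and every set $S\not\ni r$ with $|S|\le t$,
$$\sum_{v\in S}c_v^2\le C(\varepsilon_\star+\varepsilon_{j+1})^2.$$

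*Proof.* For any $u$,
$$\sum_{v\in S\setminus\{u\}}\phi_v(u)^2\le\sum_{i=1}^Ld^{-i}\min\big(t,(3d)^i\big)\le C\varepsilon_1^2 .$$
So the squares of the three terms of (10), summed over $S$, are respectively at most
$$C\min(1,\beta k)^2\varepsilon_1^2,\qquad\beta^2\big(\min(k,t)+Ck\varepsilon_1^2\big),\qquad\min(C,t/d^{j+1}).$$
Finally, $k\le4d$ implies $k\varepsilon_1^2\le4\min(k,t)$. ∎

**Lemma E.2.** Let a chain of steps, through arbitrary datasets, join two datasets $\mathcal D,\mathcal D'$ whose graphs lie in $\mathcal G$. Then $|f_v(\mathcal D)-f_v(\mathcal D')|$ is at most $C$ times the total cost of the chain for $v$.

*Proof.* In a graph of $\mathcal G$, two nodes are joined by at most two non-backtracking walks of each length up to $L$.

Call a node *heavy* if the chain makes more than $d$ toggles of edges at it, counted with multiplicity. Consider non-backtracking walks from $v$ in $\mathcal D$ of length $0\le i\le L$. Call such a walk *stable* if none of its edges is ever toggled and none of its nodes, except possibly the last, is heavy. Let $n_u$ count the edges at $u$ that belong to $\mathcal D$ or $\mathcal D'$ and are toggled at some time.

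For a fixed attribute, the update (1) is a $1$-Lipschitz function of $\sum_w\operatorname{artanh}(\theta m_w)$ with values in $[-1,1]$. Unrolling it along stable walks gives
$$|f_v(\mathcal D)-f_v(\mathcal D')|\le C\sum_{\text{stable walks}}\beta^i\,\delta(u,i),$$
where $u$ is the last node of the walk, $i$ is its length, and
$$\delta(u,i)=\begin{cases}1,&u\text{ heavy},\\ \mathbf 1[i>j,\ x_u\ne x_u']+\mathbf 1[i<L]\min(1,\beta n_u),&\text{otherwise.}\end{cases}$$
We charge these terms to steps. Each node ends at most $C$ stable walks.

*Suppose $u$ is not heavy.* All nodes of the walk have degree at most $3d$ throughout the chain, so $\phi_v(u)\ge\beta^i$ in every step. The attribute term is paid by the third term of (10), in a step that changes $x_u$.

For each edge $uw$ counted by $n_u$, choose a step that toggles it. The edges whose step is centered at $u$ are paid by the first terms of those steps, because $\min(1,\cdot)$ is subadditive. An edge whose step is centered at $w$ contributes at most $\beta^{i+1}$, which is at most the second term of that step. Appending this edge gives a non-backtracking walk of length at most $L$ from $v$ to $w$ in $\mathcal D$ or $\mathcal D'$. So each step receives at most $C$ such charges.

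*Suppose $u$ is heavy.* Consider the steps up to and including the one in which its toggle count first exceeds $d$. In each of them $u$ lies in $H$, so $\phi_v(u)\ge\beta^i$.

If at least $d/2$ of these toggles come from steps centered at $u$, the first terms of those steps sum to at least $\beta^i$. Otherwise $u\in U$ in at least $d/2$ of the steps, and we charge each of them $2\phi_v(u)/d$. The total charge of this kind to one step is at most
$$\frac Cd\sum_{u\in U}\phi_v(u)\le\frac{C\sqrt k}d\Big(\sum_{u\in U}\phi_v(u)^2\Big)^{1/2}\le Cc_v .\qquad∎$$

**Privacy.** Let $\operatorname{cost}_v(\mathcal D',\mathcal D)$ be the infimum of the total cost over chains joining the two datasets. This is a pseudometric. With the constant of Lemma E.2, define the McShane extension
$$\tilde f_v(\mathcal D)=\inf_{\mathcal D':\,A'\in\mathcal G}\big\{f_v(\mathcal D')+C\operatorname{cost}_v(\mathcal D',\mathcal D)\big\}.$$
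By Lemma E.2 it equals $f_v$ when $A\in\mathcal G$. By the triangle inequality, any step changes it by at most $Cc_v$.

By Lemma E.1, the vector $\tilde f_S$ has $\ell_2$ sensitivity $O(\varepsilon_\star+\varepsilon_{j+1})$ under steps centered outside $S$. Such steps leave $x_S$ unchanged. The Gaussian mechanism now gives the privacy claim.

**Accuracy.** A ball of radius $L$ with two cycles contains a subgraph on $O(L)$ nodes with more edges than nodes. The expected number of such subgraphs is $d^{O(1)}/n$, so $A\in\mathcal G$ with high probability.

If $\varepsilon\gg\varepsilon_\star+\varepsilon_{j+1}$, the noise vanishes. The limit law of $x_v+f_v$ in Lemma B.3 has no atom at zero. Hence the accuracy tends to $\mathcal A(\gamma_{j,L})$, which tends to $\mathcal A(\gamma_j)$ as $L\to\infty$. ∎

## F Proof of Theorem 5.4

**Privacy.** Toggling one edge multiplies the likelihood of $\sigma$ by a factor whose largest and smallest values have ratio $e^{O(\beta)}$. Each posterior sample is therefore pure $O(k\beta)$-DP on all graphs. Given the samples, each $\langle\sigma^i,x\rangle/n$ has sensitivity $2/n$.

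By composition, the samples and weights together satisfy
$$D_\alpha\le\alpha T(Ck^2/d+2/n)\le\alpha\varepsilon^2/2$$
for large $n$. The predictions of the nodes other than $r$ are functions of this output and of their own attributes, so they obey the same bound.

**Accuracy.** Given the dataset, $\hat f_v$ has mean $(n\kappa q)^{-1}\sum_u\Gamma_{vu}x_u$ and variance $O(1/T)$.

Let $\mu_v$ be the value $f_v$ of oracle BP with $j=L-1$, which uses no attributes. By Lemma B.3,
$$\mathbb E\mu_v^2\to q_L:=\Phi(\gamma_{L-1,L}),$$
and $q_L\to q$ as $L\to\infty$.

Apply Lemma B.2 with two roots $u\ne v$. The conditional mean of $\sigma_u\sigma_v$ there equals $\mu_u\mu_v$ up to $o(1)$ in $L^2$. The variable $\Gamma_{uv}$ is the projection of this conditional mean onto the functions of $A$. By Pythagoras' theorem, asymptotic independence and (F2),
$$\mathbb E(\Gamma_{uv}-\mu_u\mu_v)^2\to q_L^2-q^2 .$$
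Asymptotic pairwise independence also gives $\frac1n\sum_u\mu_ux_u\to\kappa q_L$ in $L^2$. Together, these facts show that
$$\limsup_{n\to\infty}\mathbb E(\hat f_v-\mu_v)^2\le C\big(1/T+q_L^2-q^2\big).$$

Let $T$ and $L$ tend to infinity. By Lemma B.3, given $\sigma_v$, the variable $\hat f_v$ converges in law to $\tanh(\sigma_v\gamma_\infty+\sqrt{\gamma_\infty}Z)$, independently of $x_v$. The limit law of $x_v+\hat f_v$ has no atom at zero, so the accuracy tends to $\mathcal A(\gamma_\infty)$. ∎
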